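\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}

\title{Stochastic Approximation for Sub-exponentially Stable Systems:\\ A Polynomial ODE Rate Guarantees Only a Logarithmic Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a noisy nonlinear discrete-time system whose feedback is designed on the associated ordinary differential equation (ODE). Known finite-sample bounds turn a polynomial rate for the ODE into a polynomial rate for the noisy system, provided that the rate is certified by a Lyapunov function with a controlled gradient. We ask what the rate of the ODE guarantees by itself, and answer this for $C^2$ systems whose solutions decay like $t^{-1/q}$. If $q\le1$, the ODE is necessarily exponentially stable and the mean square error after $k$ steps is $O(1/k)$. If $q>1$, the error is $O((\log k)^{-2/(q-1)})$, and this is sharp: one fixed system in $\R^7$ with standard Gaussian noise has an error of at least this order for every deterministic choice of step sizes. For $q=2$ the system is a cubic polynomial near its equilibrium. Its ODE converges like $t^{-1/2}$, while stochastic approximation converges like $1/\log k$. The upper bound uses the Moreau envelope of a converse Lyapunov function. The lower bound uses an ODE whose stability depends on a coordinate becoming exponentially small, which noise prevents.
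\end{abstract}

\section{Introduction}
Consider a nonlinear discrete stochastic system in closed loop,
\begin{equation}\label{eq:sa}
x_{k+1}=x_k+\alpha_k\big(F(x_k)+w_k\big),
\end{equation}
with state $x_k\in\R^d$, noise $w_k$ and step sizes $\alpha_k$. The feedback law is absorbed into $F$. It is chosen so that the solutions of
\begin{equation}\label{eq:ode}
\dot x=F(x)
\end{equation}
converge to a target state, which we place at the origin.

Nguyen and Maguluri \cite{NM} give finite-sample bounds for this design. They assume a Lyapunov function $V$ that is comparable to $|x|^a$ and satisfies $\dot V\le-\gamma V^c$. When $c>1$, the solutions of \eqref{eq:ode} then decay like $t^{-1/q}$, where $q=a(c-1)$. Their bound on the mean square error of \eqref{eq:sa} is $O(k^{-1/(q+1)})$ if $a=2$ and $\nabla V$ is Lipschitz. It is $O(k^{-2/(3q+4)})$ if the generalized gradients of $V$ are only assumed to be $O(|x|^{a-1})$.

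The growth and drift conditions on $V$ express the rate of the ODE. The conditions on the gradient of $V$ are additional, and they look technical. For a Lipschitz, exponentially stable field the gradient bound costs nothing, because a converse Lyapunov theorem supplies it. This suggests the following question.

\begin{quote}
\emph{If $F$ is smooth, or even polynomial, and its ODE converges at a polynomial rate, must stochastic approximation (SA) converge at some polynomial rate for some step sizes?}
\end{quote}

We show that the answer is no, and we find the exact rate that is guaranteed.

\subsection{Main contributions}
\textbf{Results}: Let $F$ be $C^2$, and let the solutions of \eqref{eq:ode} decay like $t^{-1/q}$ in the sense of Assumption \ref{as:rate}. No Lyapunov function is assumed.
\begin{enumerate}
\item If $q\le1$, the ODE is exponentially stable and $\E|x_k|^2=O(1/k)$ (Theorem \ref{thm:fast}).
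\item If $q>1$, all step sizes $\alpha/(k+1)^\xi$ with $\xi\in(0,1)$ give $\E|x_k|^2=O((\log k)^{-2/(q-1)})$ (Theorem \ref{thm:upper}).
\item For every $q>1$, there is a single system on which no deterministic step sizes improve this order, even if they are tuned to the system and to the horizon (Theorem \ref{thm:lower}). For even $q$ it is a polynomial of degree $q+1$ near the origin. This is the main result.
\item The slowdown holds almost surely for $\xi\in(1/2,1)$, and iterate averaging does not restore a polynomial guarantee (Corollaries \ref{cor:as} and \ref{cor:avg}). Yet, in fixed dimension, polynomially many noisy evaluations of $F$ suffice to locate the equilibrium (Proposition \ref{prop:grid}).
\end{enumerate}
Thus the number of SA steps that the ODE rate guarantees for $\E|x_k|^2\le\varepsilon$ jumps from $O(1/\varepsilon)$ to $\exp(\Theta(\varepsilon^{-(q-1)/2}))$ as $q$ passes $1$. Every sub-exponential rate in \cite{NM} therefore depends on the gradient conditions in an essential way.

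\textbf{Methodology}: For the upper bounds, we build a Lyapunov function that is valid down to a radius $r$ and has Lipschitz constant $\exp(O(r^{1-q}))$, and we take its Moreau envelope. For the lower bound, we couple a slow rotation to a fast mode that is alternately stable and unstable. When this mode is excited, it pushes the state outward. In the ODE it is rarely excited, because it needs nearly the whole unstable phase to recover from the stable phase. Noise lets it recover almost at once.

\subsection{Relevant literature}
SA goes back to \cite{RM}, and its asymptotic analysis through \eqref{eq:ode} is classical \cite{Ljung,Borkar}. Finite-sample bounds based on Moreau envelopes were introduced in \cite{CMSS}, extended to general drift conditions in \cite{NM}, and surveyed in \cite{CM}. Converse Lyapunov theorems were applied to SA in \cite{Vid} under exponential stability. For a degenerate equilibrium, polynomial rates are known for analytic gradient fields, through the {\L}ojasiewicz inequality \cite{Tadic}, and for scalar root finding \cite{YBR}. Theorem \ref{thm:lower} shows that the first of these results does not extend to non-gradient fields, even when the ODE is known to converge polynomially. We know of no earlier sharp rate for SA under polynomial decay of the ODE alone.

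Our stability assumption is a form of rational stability, whose Lyapunov characterizations are studied in \cite{BR,JP}. Stable polynomial fields can lack analytic \cite{BR,AE} or semialgebraic \cite{planar} Lyapunov functions. Those results concern the algebraic form of a certificate and give no lower bound for SA.

The mechanism behind our example is known. Slow passage through a bifurcation delays the onset of instability, and very small noise shortens the delay \cite{BG}. This can change the global dynamics, as in the three-wave model of \cite{HP,LP} and the mixed-mode oscillations of \cite{BGK}. Our contribution is to reproduce the effect at all small scales around one equilibrium of a polynomial field, while keeping every solution polynomially convergent, and to analyze it for arbitrary step sizes. In the upper bound, the supremum formula for the Lyapunov function is of Yoshizawa's type \cite{Yoshizawa}. Following the minimizer of an infimal convolution, which avoids convexity, is an idea used in \cite{CLSS}.

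\subsection{Paper organization}
Section \ref{sec:prelim} fixes the notation and the assumptions. Section \ref{sec:main} states the results, and Section \ref{sec:outline} explains the ideas of the proofs. Section \ref{sec:conclusion} lists open questions. The Appendix contains the full proofs.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms, and $v_\pm=\max\{\pm v,0\}$. The flow of \eqref{eq:ode} is $\varphi_t$, and $\cF_k=\sigma(w_0,\dots,w_{k-1})$. The initial state and the step sizes are deterministic. For $i\le j$, the \emph{duration} and the \emph{variance} of the index interval $[i,j)$ are
\[
T_{i,j}=\sum_{l=i}^{j-1}\alpha_l,\qquad \Sigma_{i,j}=\sum_{l=i}^{j-1}\alpha_l^2 .
\]
The letter $C$ denotes a constant that may change from line to line.

\subsection{System model and general assumptions}
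\begin{assumption}[Noise]\label{as:noise}
$\E[w_k\mid\cF_k]=0$ and $\E[|w_k|^2\mid\cF_k]\le\sigma^2(1+|x_k|^2)$.
\end{assumption}
\begin{assumption}[Smoothness of $F$]\label{as:smooth}
$F$ is $C^2$, $F(0)=0$, and $\|DF\|,\|D^2F\|\le L$ on $\R^d$.
\end{assumption}
\begin{assumption}[Rate of the ODE]\label{as:rate}
There are $q>0$ and $K\ge1$ such that
\[
|\varphi_t(x)|\le K|x|\,\big(1+t\min\{1,|x|\}^q\big)^{-1/q}\qquad\text{for all }x\in\R^d,\ t\ge0 .
\]
\end{assumption}
Integrating the drift condition of \cite{NM} gives Assumption \ref{as:rate} with $q=a(c-1)$. The minimum with $1$ makes the assumption compatible with a globally Lipschitz field, so we need neither bounded iterates nor projections. Near the origin there is a converse.

\begin{prop}\label{prop:lyap}
Under Assumptions \ref{as:smooth} and \ref{as:rate}, there are $\gamma>0$ and a locally Lipschitz function $V$ on $\{0<|x|<1\}$ such that $|x|^2\le V(x)\le K^2|x|^2$ and $\langle v,F(x)\rangle\le-\gamma V(x)^{1+q/2}$ for every Clarke generalized gradient $v\in\partial V(x)$.
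\end{prop}
Locally, then, Assumption \ref{as:rate} keeps the growth and drift conditions of \cite{NM} and drops only the control of the gradient.

\section{Main Results}\label{sec:main}
\subsection{Stochastic control of systems that decay at least as fast as $1/t$}
\begin{theorem}\label{thm:fast}
Under Assumptions \ref{as:noise}--\ref{as:rate} with $q\le1$, the matrix $DF(0)$ is Hurwitz and \eqref{eq:ode} is globally exponentially stable. If $\alpha_k=\alpha/(k+1)$ with $\alpha$ large enough, then $\E|x_k|^2=O(1/k)$.
\end{theorem}
The second derivative matters at $q=1$. Near the origin, the scalar field $-x|x|$ has a Lipschitz derivative and solutions of order $1/t$, but it is not exponentially stable.

\subsection{Stochastic control of sub-exponentially stable systems: upper bound}
\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:noise}--\ref{as:rate} with $q>1$, let $\alpha_k=\alpha/(k+1)^\xi$ with $\alpha>0$ and $\xi\in(0,1)$. Then
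\[
\E|x_k|^2\le\frac{C}{(\log k)^{2/(q-1)}}\qquad\text{for all }k\ge2,
\]
where $C$ depends only on $q,K,L,\sigma,\alpha,\xi$ and $|x_0|$.
\end{theorem}
\textbf{Discussion of step sizes}: The order of this bound does not depend on $\alpha$ or $\xi$, so no parameter of the system needs to be known. The next result shows that tuning cannot improve the order in general.

\subsection{Stochastic control of sub-exponentially stable systems: lower bound}
Write $x=(z,u)\in\R^2\times\R^5$ and $u=(y,g,h)\in\R^3\times\R\times\R$. Put
\[
\rho=|z|,\qquad R=|u|,\qquad m(x)=\min\{\rho,R\},\qquad \lambda=z_1/100,\qquad Jz=(-z_2,z_1).
\]
For parameters $b,\omega>0$, define a quadratic and a cubic field by
\begin{align*}
Q(x)&=\big(0;\ -gy,\ \ |y|^2-h(g+\lambda),\ \ g(g+\lambda)\big),\\
P_b(x)&=\big((b|y|^2+R^2-2\rho^2)z+\omega|x|^2Jz;\ \ (b|y|^2+\rho^2-2R^2)u\big).
\end{align*}

\begin{theorem}\label{thm:lower}
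For every $q>1$ there are constants $b,\omega,c_*,p_*>0$ and a field $F$ on $\R^7$ with the following properties.
\begin{enumerate}
\item[(a)] $F$ satisfies Assumptions \ref{as:smooth} and \ref{as:rate}, and $F(x)=Q(x)+|x|^{q-2}P_b(x)$ near the origin.
\item[(b)] Let the $w_k$ be i.i.d.\ $\mathcal N(0,I_7)$, and put $r_k=c_*(\log k)^{-1/(q-1)}$. If $k\ge3$ and $m(x_0)\ge r_k$, then for all deterministic $\alpha_0,\dots,\alpha_{k-1}\ge0$,
\[
\Prob\big(m(x_k)\ge r_k/4\big)\ge p_* .
\]
\end{enumerate}
In particular, for each fixed $x_0$ with $m(x_0)>0$,
\[
\inf_{\alpha_0,\dots,\alpha_{k-1}\ge0}\E|x_k|^2=\Theta\big((\log k)^{-2/(q-1)}\big).
\]
\end{theorem}

\textbf{Connection to the gradient growth assumption}: Take $q=2$. By Proposition \ref{prop:lyap}, the cubic field $Q+P_b$ has a Lyapunov function near the origin with $a=c=2$. These are the exponents of the smooth sub-exponential example in \cite{NM}. With control of the gradient, the bounds of \cite{NM} for these exponents are $O(k^{-1/3})$ and $O(k^{-1/5})$. For our field the best mean square error has order $1/\log^2k$.

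The constant $p_*$ is small, but the slow behavior is not a rare event.
\begin{corollary}\label{cor:as}
For the system and noise of Theorem \ref{thm:lower}, let $\alpha_k=\alpha/(k+1)^\xi$ with $\alpha>0$ and $\xi\in(1/2,1)$. For every $x_0$, including $x_0=0$, almost surely $|x_k|\ge r_k/8$ for all large $k$.
\end{corollary}
Polyak--Ruppert averaging \cite{PJ}, which \cite{NM} proposes as a way to gain robustness, does not give a polynomial guarantee either.
\begin{corollary}\label{cor:avg}
For every $q>1$ there are a field on $\R^8$ satisfying Assumptions \ref{as:smooth} and \ref{as:rate} and an initial state with the following property. Under standard Gaussian noise and any step sizes of Theorem \ref{thm:upper}, we have $\big|\E\,\frac1k\sum_{j=1}^kx_j\big|=\Omega((\log k)^{-2/(q-1)})$.
\end{corollary}

\subsection{Root finding without the recursion}
The lower bound is a property of the dynamics \eqref{eq:sa}. The observations themselves contain enough information for a polynomial rate.
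\begin{prop}\label{prop:grid}
Under Assumptions \ref{as:smooth} and \ref{as:rate} with $q>1$, we have $|F(x)|\ge c'\min\{1,|x|\}^{2dq}$, where $c'=c'(d,q,K,L)>0$. Suppose that the constants and a ball containing the equilibrium are known, and that $F$ can be evaluated anywhere with noise as in Assumption \ref{as:noise}. Then, for fixed $d$, grid search reaches mean square error $\varepsilon$ with a number of evaluations polynomial in $1/\varepsilon$.
\end{prop}

\section{Proof outlines}\label{sec:outline}
\subsection{Obtaining the upper bounds}
\textbf{Step 1 (Constructing a Lyapunov function)}: The ODE reaches radius $r$ in time $T=O(r^{-q})$. Its linearization at the origin is bounded, so nearby solutions separate by a factor of at most $\exp(C\int_0^T|\varphi_t|\,dt)=\exp(O(r^{1-q}))$. This bounds the Lipschitz constant of a Lyapunov function that is valid down to radius $r$.

\textbf{Step 2 (The one-iterate bound)}: The Moreau envelope of the square of this function has negative drift outside radius $O(r)$, once $\alpha_k\le\exp(-Cr^{1-q})$.

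\textbf{Step 3 (The finite-time bound)}: Polynomial step sizes meet this condition with $r$ of order $(\log k)^{-1/(q-1)}$. For $q\le1$ we show instead that the linearization is Hurwitz. Otherwise a rescaled limit of the flow would be an asymptotically stable homogeneous quadratic system, which is impossible by time reversal.

\subsection{Constructing the hard system}
At radius $s$, the field $Q$ acts on the time scale $1/s$, and the remaining terms act on the longer time scale $s^{-q}$. The field $Q$ fixes $z$ and moves $u$ on a sphere. It has the equilibria $\{y=0,\ g=-\lambda\}$, at which $y$ grows at rate $\lambda$. For $h,\lambda>0$ this growth saturates at the equilibria $\{g=0,\ |y|^2=h\lambda\}$. The slow terms damp the state and rotate $z$, so that $\lambda$ keeps changing sign. They also push the state outward through $b|y|^2$.

A half turn of $z$ multiplies a small $y$ by $\exp(\pm\Theta(s^{1-q}))$. In the ODE the factors from consecutive half turns nearly cancel. Hence $y$ is exponentially small most of the time, and the damping prevails (Lemma \ref{lem:ode}). In the noisy system, contraction below $k^{-O(1)}$ is lost. If $s^{1-q}\gg\log k$, then $y$ is excited for a fixed fraction of the time (Lemma \ref{lem:pump}), and the outward push prevails (Lemma \ref{lem:block}).

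\subsection{Handling arbitrary step sizes}
We divide the iterations into windows, going backward from time $k$. The window of scale $s$ has duration about $s^{-q}$, and we call it noisy if its variance is at least a small multiple of $s^2$. With probability bounded below, the last noisy window leaves the state at radius at least $s$, whatever happened before (Lemma \ref{lem:seed}). The later windows are quiet, so the outward drift carries the state to radius of order $r_k$ and holds it there (Lemma \ref{lem:hold}).

\section{Conclusion and Future works}\label{sec:conclusion}
For $C^2$ systems, a polynomial rate of the ODE guarantees either the rate $1/k$ or only a logarithmic rate, whose exponent we have determined. This is a worst-case statement, and individual systems can be much faster. Three questions remain.
\begin{itemize}
\item We have not minimized the dimension. Can a planar analytic system behave in this way?
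\item Theorem \ref{thm:lower} concerns deterministic step sizes. It does not cover step sizes chosen from the observed trajectory.
\item Our proof needs very large $b$ and $\omega$ and a very small neighborhood of the origin, and we report no simulations. An example with moderate constants would show at what accuracy the effect becomes visible.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{NM} H. H. Nguyen and S. T. Maguluri, ``Stochastic approximation for nonlinear discrete stochastic control: Finite-sample bounds,'' arXiv:2304.11854.
\bibitem{RM} H. Robbins and S. Monro, ``A stochastic approximation method,'' \emph{Ann. Math. Statist.}, vol. 22, 1951.
\bibitem{Ljung} L. Ljung, ``Analysis of recursive stochastic algorithms,'' \emph{IEEE Trans. Automat. Control}, vol. 22, 1977.
\bibitem{Borkar} V. S. Borkar, \emph{Stochastic Approximation: A Dynamical Systems Viewpoint}. Cambridge University Press, 2008.
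\bibitem{CMSS} Z. Chen, S. T. Maguluri, S. Shakkottai, and K. Shanmugam, ``Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes,'' \emph{NeurIPS}, 2020.
\bibitem{CM} Z. Chen and S. T. Maguluri, ``Non-asymptotic convergence of stochastic iterative algorithms: A Lyapunov framework,'' arXiv:2605.31309.
\bibitem{Vid} M. Vidyasagar, ``Convergence of stochastic approximation via martingale and converse Lyapunov methods,'' \emph{Math. Control Signals Systems}, vol. 35, 2023.
\bibitem{Tadic} V. B. Tadi\'c, ``Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema,'' arXiv:0907.1020.
\bibitem{YBR} Y. Yu, M. Banerjee, and Y. Ritov, ``The root finding problem revisited: Beyond the Robbins--Monro procedure,'' arXiv:2508.17591.
\bibitem{BR} A. Bacciotti and L. Rosier, \emph{Liapunov Functions and Stability in Control Theory}, 2nd ed. Springer, 2005.
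\bibitem{JP} D. S. Jagt and M. M. Peet, ``An exact Lyapunov characterization of regional rate performance for rational stability,'' arXiv:2609.31854.
\bibitem{AE} A. A. Ahmadi and B. El Khadir, ``A globally asymptotically stable polynomial vector field with rational coefficients and no local polynomial Lyapunov function,'' arXiv:1803.06087.
\bibitem{planar} ``Converse Lyapunov theorems for planar singularities and two oscillatory modes,'' arXiv:2612.28914.
\bibitem{BG} N. Berglund and B. Gentz, ``Pathwise description of dynamic pitchfork bifurcations with additive noise,'' \emph{Probab. Theory Related Fields}, vol. 122, 2002.
\bibitem{HP} D. W. Hughes and M. R. E. Proctor, ``Chaos and the effect of noise in a model of three-wave mode coupling,'' \emph{Physica D}, vol. 46, 1990.
\bibitem{LP} G. D. Lythe and M. R. E. Proctor, ``Noise and slow-fast dynamics in a three-wave resonance problem,'' \emph{Phys. Rev. E}, vol. 47, 1993.
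\bibitem{BGK} N. Berglund, B. Gentz, and C. Kuehn, ``Hunting French ducks in a noisy environment,'' arXiv:1011.3193.
\bibitem{Yoshizawa} T. Yoshizawa, \emph{Stability Theory by Liapunov's Second Method}. Mathematical Society of Japan, 1966.
\bibitem{CLSS} F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Automat. Control}, vol. 42, 1997.
\bibitem{PJ} B. T. Polyak and A. B. Juditsky, ``Acceleration of stochastic approximation by averaging,'' \emph{SIAM J. Control Optim.}, vol. 30, 1992.
\end{thebibliography}

\section{Appendix}
\subsection{Proof of useful lemmas}
Let $r\in[0,1]$, $\beta\in(0,1]$ and $G\ge1$. We call $U:\R^d\to\R$ an \emph{$(r,\beta,G)$-certificate} if it is $G$-Lipschitz and, for all $x$ and $t\ge0$,
\[
\max\{|x|,r\}\le U(x)\le r+2K|x|,\qquad U(\varphi_t(x))-r\le e^{-\beta t}(U(x)-r).
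\]

\begin{lemma}\label{lem:cert}
Let Assumptions \ref{as:smooth} and \ref{as:rate} hold.
\begin{enumerate}
\item[(a)] If $q>1$ and $r\in(0,1]$, there is a certificate with $\beta=\frac12\big(\frac r{2K}\big)^q$ and $G=\exp(Cr^{1-q})$, where $C=C(q,K,L)$.
\item[(b)] If $T\ge1$ and $|\varphi_T(x)|\le|x|/2$ for all $x$, there is a $(0,\frac1{2T},2e^{LT})$-certificate.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a) take $T=(2K/r)^q$, and in (b) take $r=0$. In both cases $|\varphi_T(x)|\le\frac12\max\{|x|,r\}$, so $(|\varphi_T(x)|-r)_+\le\frac12(|x|-r)_+$. With $\beta=1/(2T)$, define
\[
U(x)=r+\sup_{t\ge0}e^{\beta t}\big(|\varphi_t(x)|-r\big)_+ .
\]
Since $e^{\beta T}<2$, the supremum is attained in $[0,T]$. The two-sided bound on $U$ follows, and the decay follows by shifting $t$. The bound $\|D\varphi_t\|\le e^{Lt}$ now proves (b).

For (a), let $A=DF(0)$. Assumption \ref{as:rate} gives $\|e^{tA}\|=\|D\varphi_t(0)\|\le K$. Also $\|DF(x)-A\|\le L|x|$. Variation of constants and Gr\"onwall's inequality therefore give
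\[
\|D\varphi_t(x)\|\le K\exp\Big(KL\int_0^t|\varphi_s(x)|\,ds\Big).
\]
If $|x|<3$, then $|\varphi_s(x)|\le3Ks^{-1/q}$, so for $t\le T$ the integral is $O(T^{1-1/q})=O(r^{1-q})$. If $|x|>2$, a maximizing $t\le T$ satisfies $2|\varphi_t(x)|\ge|x|-r\ge|x|/2$, which forces $t\le(4K)^q$. For such $t$ we use $\|D\varphi_t\|\le e^{Lt}$. Hence the local Lipschitz constant of $U$ is at most $\exp(Cr^{1-q})$ everywhere.
\end{proof}

\begin{lemma}[One-iterate bound]\label{lem:one}
Let Assumptions \ref{as:noise} and \ref{as:smooth} hold. There is $c_0=c_0(L,\sigma)\in(0,1/2]$ with the following property. For an $(r,\beta,G)$-certificate $U$, let $\mu=c_0\beta/G^2$ and
\[
M(x)=\min_{\bar x}\Big\{U(\bar x)^2+\frac{|x-\bar x|^2}{2\mu}\Big\}.
\]
Then $|x|^2/4\le M(x)\le U(x)^2$, and whenever $\alpha_k\le c_0\mu\beta$,
\[
\E[M(x_{k+1})\mid\cF_k]\le\Big(1-\frac{\beta\alpha_k}{8}\Big)M(x_k)+\beta\alpha_kr^2+\frac{\sigma^2\alpha_k^2}{2\mu}.
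\]
\end{lemma}
\begin{proof}
Let $\bar x$ be a minimizer for $x$, and put $\bar U=U(\bar x)$. Moving $\bar x$ slightly toward $x$ cannot decrease the objective, so $|x-\bar x|\le2\mu G\bar U\le\bar U$. Consequently
\[
|x|\le2\bar U,\qquad \frac{|x-\bar x|^2}{2\mu}\le2c_0\beta\bar U^2,\qquad \bar U^2\le M(x)\le2\bar U^2 .
\]
This gives the lower bound on $M$, and the upper bound is immediate.

Now let $x=x_k$ and $\alpha=\alpha_k\le1$. We use $\varphi_\alpha(\bar x)$ as a candidate in the minimum that defines $M(x_{k+1})$. By the decay of $U$ and convexity of the square,
\[
U(\varphi_\alpha(\bar x))^2\le e^{-\beta\alpha}\bar U^2+(1-e^{-\beta\alpha})r^2\le(1-\beta\alpha/2)\bar U^2+\beta\alpha r^2 .
\]
Moreover, $|\varphi_\alpha(\bar x)-\bar x-\alpha F(\bar x)|\le C\alpha^2\bar U$. With $C=C(L,\sigma)$, Assumption \ref{as:noise} gives
\begin{align*}
\E\big[|x_{k+1}-\varphi_\alpha(\bar x)|^2\mid\cF_k\big]
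&\le\big((1+L\alpha)|x-\bar x|+C\alpha^2\bar U\big)^2+\sigma^2\alpha^2(1+4\bar U^2)\\
&\le(1+C\alpha)|x-\bar x|^2+C\alpha^2\bar U^2+\sigma^2\alpha^2 .
\end{align*}
Divide by $2\mu$, add the previous bound, and use $\alpha/\mu\le c_0\beta$. This yields
\[
\E[M(x_{k+1})\mid\cF_k]\le M(x)-\big(\tfrac12-Cc_0\big)\beta\alpha\bar U^2+\beta\alpha r^2+\frac{\sigma^2\alpha^2}{2\mu}.
\]
Take $Cc_0\le1/4$ and use $\bar U^2\ge M(x)/2$.
\end{proof}

\subsection{Proof of the upper bounds}
\subsubsection{Proof of Theorem \ref{thm:fast}}
Assumption \ref{as:rate} for $q\le1$ implies the same assumption for $q=1$, so let $q=1$. Since $\|e^{tA}\|\le K$ for $t\ge0$, the space splits into $A$-invariant subspaces $E_s\oplus E_c$. The matrix $A=DF(0)$ is Hurwitz on $E_s$ and semisimple with imaginary spectrum on $E_c$. Let $\pi_s,\pi_c$ be the projections. Write $F(x)=Ax+F_2(x)+o(|x|^2)$, with $F_2$ homogeneous quadratic.

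Fix $Y_0\in E_c$, and let $x(t)=\varphi_t(\epsilon Y_0)$. Uniformly in $t\ge0$, we have $x(t)=O(\epsilon)$, and so $\pi_sx(t)=O(\epsilon^2)$ by variation of constants. Put $t=\tau/\epsilon$ and $Y_\epsilon(\tau)=\epsilon^{-1}e^{-tA}\pi_cx(t)$. As $\epsilon\to0$,
\[
\frac{dY_\epsilon}{d\tau}=e^{-tA}\pi_cF_2(e^{tA}Y_\epsilon)+o(1),\qquad |Y_\epsilon(\tau)|\le\frac{C|Y_0|}{1+\tau|Y_0|}.
\]
The main term is a homogeneous quadratic map of $Y_\epsilon$ whose coefficients are trigonometric polynomials in $t$. Let $\bar F_2$ be the map whose coefficients are their means. The functions $Y_\epsilon$ are uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem and the Riemann--Lebesgue lemma, a subsequence converges locally uniformly to the solution of $Y'=\bar F_2(Y)$ with $Y(0)=Y_0$.

Every solution of this equation therefore satisfies $|Y(\tau)|\le C|Y(0)|/(1+\tau|Y(0)|)$. Since $\bar F_2$ is even, $\tau\mapsto-Y(T-\tau)$ is also a solution. Hence $|Y_0|\le C|Y(T)|$, which tends to zero as $T\to\infty$. So $E_c=\{0\}$ and $A$ is Hurwitz.

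Local exponential stability, together with Assumption \ref{as:rate} away from the origin, gives $T\ge1$ with $|\varphi_T(x)|\le|x|/2$ for all $x$. This proves global exponential stability. Lemmas \ref{lem:cert}(b) and \ref{lem:one} give, for large $k$,
\[
\E M(x_{k+1})\le\Big(1-\frac{\beta\alpha}{8(k+1)}\Big)\E M(x_k)+\frac C{(k+1)^2}.
\]
For $\alpha\ge16/\beta$, induction gives $\E M(x_k)=O(1/k)$. \qed

\subsubsection{Proof of Theorem \ref{thm:upper}}
First apply Lemmas \ref{lem:cert}(a) and \ref{lem:one} with $r=1$. Only boundedly many steps violate the step-size condition, and each of them multiplies $1+\E|x_j|^2$ by a bounded factor. Hence $\sup_j\E|x_j|^2\le C$.

Next fix a large $k$ and take $r=C'(\log k)^{-1/(q-1)}\le1$, with $C'$ so large that $G^2\le k^{\xi/2}$. The numbers $r$ and $\beta$ are constant multiples of powers of $\log k$. So, for $k$ large, $\alpha_j\le c_0\mu\beta r^2$ for all $j\ge k/2$. For these $j$,
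\[
\E M(x_{j+1})\le(1-\beta\alpha_j/8)\,\E M(x_j)+C\beta\alpha_jr^2 .
\]
Iterating from $\lceil k/2\rceil$ gives $\E|x_k|^2\le C\exp(-\beta T_{\lceil k/2\rceil,k}/8)+Cr^2$. The first term is $O(r^2)$, because the duration has order $k^{1-\xi}$. The remaining values of $k$ are covered by the uniform bound. \qed

\subsection{Proof of the lower bound}
\subsubsection{The field and the stability of its ODE}
Let $\nu$ be smooth and nondecreasing on $(0,\infty)$, equal to $r^q$ for $r\le1/2$, at most $r^q$ everywhere, and constant for $r\ge1$. Then
\[
2^{-q}\min\{1,r\}^q\le\nu(r)\le\min\{1,r\}^q .
\]
For $\bar r\in(0,1/2]$, let $\psi$ be a smooth function with values in $[0,1]$ that equals $1$ on $[0,\bar r/2]$ and $0$ on $[\bar r,\infty)$. With $\nu$ and $\psi$ evaluated at $|x|$, define
\begin{equation}\label{eq:F}
F(x)=\nu\cdot\big(|x|^{-q}Q(x)+|x|^{-2}P_{b\psi}(x)\big),\qquad F(0)=0 .
\end{equation}
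For $|x|\le\bar r/2$ this equals $Q+|x|^{q-2}P_b$. The second term is homogeneous of degree $q+1>2$, so $F$ is $C^2$. For $|x|\ge1$, the field is a sum of homogeneous fields of degrees $2-q$ and $1$. Hence Assumption \ref{as:smooth} holds.

The two components of $F$ are $F^z=a^zz+\omega\nu Jz$ and $F^u=a^uu+\nu|x|^{-q}Q^u$, where
\begin{equation}\label{eq:rates}
a^z=\frac{\nu}{|x|^2}\big(b\psi|y|^2+R^2-2\rho^2\big),\qquad
a^u=\frac{\nu}{|x|^2}\big(b\psi|y|^2+\rho^2-2R^2\big).
\end{equation}
We have $\langle z,Jz\rangle=0$ and $\langle u,Q^u\rangle=0$, and the subspaces $\{z=0\}$ and $\{u=0\}$ are invariant.

\begin{lemma}\label{lem:ode}
For every $b>0$ there is $\omega_0(b)\ge1$ with the following property. If $\omega\ge\omega_0(b)$ and $\bar r$ is small enough, depending on $q,b,\omega$, then \eqref{eq:F} satisfies Assumption \ref{as:rate}.
\end{lemma}
\begin{proof}
Here $C_b$ denotes constants that depend only on $q$ and $b$. Consider a nonzero solution. Let $\theta$ be the angle of $z$, let $p=R^2/|x|^2$, and introduce the slow clock $d\tau=\nu\,dt$. (If $z=0$, then $\lambda=0$ and $\theta$ is not needed.) From \eqref{eq:rates},
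\begin{equation}\label{eq:slow}
\frac{d\theta}{d\tau}=\omega,\qquad \frac{dp}{d\tau}=6p(1-p)(1-2p),\qquad
\frac{d\log|x|}{d\tau}=\frac{b\psi|y|^2}{|x|^2}+6p(1-p)-2 .
\end{equation}
We will show that, uniformly over all solutions,
\begin{equation}\label{eq:claim}
\int_0^\tau\frac{b\psi|y|^2}{|x|^2}\,d\tau'\le4b+\frac\tau4 .
\end{equation}

\emph{Step 1: reduction to unit intervals.} We may assume $u\ne0$. The times with $p<1/4$ form an initial interval. On it $dp/d\tau\ge2p$ and $|y|^2/|x|^2\le p$, so it contributes at most $b/8$. From now on $p\ge1/4$. Cut the remaining time into intervals of $\tau$-length one and a final piece, which contributes at most $b$.

Call a unit interval \emph{active} if $|x|<\bar r$ somewhere on it. The other intervals contribute nothing. By \eqref{eq:slow}, $|x|$ varies by a factor of at most $e^{b+2}$ on a unit interval. Introduce the fast clock $ds=R|x|^{-q}d\tau$, and let $S$ be the $s$-length of an active interval. On that interval,
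\begin{equation}\label{eq:S}
S/C_b\le\frac{ds}{d\tau}\le|x|^{1-q}\le C_bS,\qquad S\ge\bar r^{\,1-q}/C_b .
\end{equation}
Let hats denote division by $R$, and let primes denote $d/ds$. The unit vector $(\hat y,\hat g,\hat h)$ satisfies exactly
\begin{equation}\label{eq:fast}
\hat y'=-\hat g\hat y,\qquad \hat g'=|\hat y|^2-\hat h(\hat g+\hat\lambda),\qquad \hat h'=\hat g(\hat g+\hat\lambda),
\end{equation}
where $\hat\lambda=\frac1{100}\sqrt{(1-p)/p}\,\cos\theta$. In particular $|\hat\lambda|\le\sqrt3/100$.

\emph{Step 2: the equator is crossed at most once.} Let $\Gamma=\hat h+\hat g|\hat y|^2/4$. On the unit sphere, $|\Gamma-\hat h|\le0.1$. By \eqref{eq:fast},
\[
\Gamma'=\hat g^2\big(1-\tfrac12|\hat y|^2\big)+\tfrac14|\hat y|^4-\tfrac14\hat h\hat g|\hat y|^2+\hat\lambda\big(\hat g-\tfrac14\hat h|\hat y|^2\big)
\ge\tfrac18\big(\hat g^2+|\hat y|^4\big)-\tfrac54|\hat\lambda| .
\]
If $|\Gamma|\le0.6$, then $\hat g^2+|\hat y|^2\ge1/2$. This gives $\hat g^2+|\hat y|^4\ge1/4$, and hence $\Gamma'\ge0.009$. So the times with $|\Gamma|\le0.6$ form a single interval, possibly empty, of $s$-length at most $134$. For small $\bar r$ we have $S>134$, so this interval meets at most two active intervals. They contribute at most $2b$. On every other active interval, either $\hat h\ge1/2$ throughout or $\hat h\le-1/2$ throughout.

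\emph{Step 3: the other active intervals.} Parametrize one of them by $s\in[0,S]$. We have $\hat\lambda\,ds=f\cos\theta\,d\tau$, where $f=\rho|x|^{-q}/100$. By \eqref{eq:rates}, \eqref{eq:slow} and \eqref{eq:S}, $f+|df/d\tau|\le C_bS$. Integration by parts gives the first bound below, and \eqref{eq:slow} gives the second:
\begin{equation}\label{eq:osc}
\Big|\int_{s_0}^{s_1}\hat\lambda\,ds\Big|\le\frac{C_bS}{\omega}\quad(0\le s_0\le s_1\le S),\qquad \int_0^S|\hat\lambda'|\,ds\le C\omega .
\end{equation}
The substitution $(\hat u,\hat\lambda)(s)\mapsto-(\hat u,\hat\lambda)(S-s)$ preserves \eqref{eq:fast}, \eqref{eq:osc} and $\int_0^S|\hat y|^2ds$. To bound this integral, we may therefore assume $\hat h\ge1/2$.

Put $v=\hat g+\hat\lambda$. Then $(v_-)'\le-v_-/2+|\hat\lambda'|$ almost everywhere, so $\int_0^Sv_-\,ds\le C\omega$. Let $s_1$ be the last time with $|\hat y|^2\ge1/S$, or $s_1=0$ if there is none. The first equation in \eqref{eq:fast} gives $\int_0^{s_1}\hat g\,ds\le\frac12\log S$. The second gives $|\hat y|^2=\hat g'+\hat hv\le\hat g'+\hat g+\hat\lambda+v_-$. Integrate this over $[0,s_1]$, and note that $[s_1,S]$ contributes at most $1$. We obtain
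\[
\int_0^S|\hat y|^2ds\le3+\tfrac12\log S+C_bS/\omega+C\omega .
\]
By \eqref{eq:S}, the contribution of the interval to \eqref{eq:claim} is at most $C_b\big(\omega^{-1}+(\omega+\log S)/S\big)$. This is at most $1/4$ if we first take $\omega$ large and then $\bar r$ small. This proves \eqref{eq:claim}.

\emph{Step 4: return to the original time.} We have $6p(1-p)-2\le-1/2$, and \eqref{eq:claim} applies from any starting time. Hence
\[
|x(\tau)|\le e^{4b}e^{-(\tau-\tau')/4}|x(\tau')|\qquad(0\le\tau'\le\tau).
\]
It follows that
\[
t=\int_0^\tau\frac{d\tau'}{\nu}\le2^q\int_0^\tau\big(1+|x(\tau')|^{-q}\big)d\tau'\le C_b\big(\tau+|x(\tau)|^{-q}\big).
\]
Also $1+\tau\le C_be^{q\tau/4}\le C_b(|x(0)|/|x(\tau)|)^q$. Together these give $1+t\min\{1,|x(0)|\}^q\le C_b(|x(0)|/|x(\tau)|)^q$, which is Assumption \ref{as:rate}.
\end{proof}

\subsubsection{Radial estimates for the noisy system}
From now on the noise is standard Gaussian, and no constant depends on the step sizes, on $k$, or on the scale $s$.

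If $R^2-2\rho^2<0$, then $|x|\le\sqrt3\rho$. So with $C_0=2\cdot3^{q/2}$,
\begin{equation}\label{eq:damp}
a^z\ge-C_0\min\{1,\rho\}^q+b\psi\nu|y|^2/|x|^2 .
\end{equation}
Let $\chi_l$ be the component of $w_l^z$ in the direction of $z_l+\alpha_lF^z(x_l)$, or in a fixed direction if this vector is zero. Since $F^z-a^zz$ is orthogonal to $z$, for every step size we have
\begin{equation}\label{eq:radial}
\rho_{l+1}\ge\big(1+\alpha_la^z(x_l)\big)_+\,\rho_l+\alpha_l\chi_l .
\end{equation}
Define $\chi_l'$ in the same way from $u$. Given $\cF_l$, the pair $(\chi_l,\chi'_l)$ is standard Gaussian. So the pairs with $l\ge i$ are i.i.d.\ and independent of $\cF_i$. Put $W_{i,j}=\sum_{l=i}^{j-1}\alpha_l\chi_l$, and define $W'_{i,j}$ similarly.

Let $C_1=2^{1+q}C_0$ and $\ell>0$, and suppose that $\alpha_l\le1/(2C_0)$. Treating $\rho_l\ge2\ell$ and $\rho_l<2\ell$ separately, we get
\[
\rho_{l+1}\ge\min\{\rho_l,\ell\}-C_1\ell^{1+q}\alpha_l+\alpha_l\chi_l .
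\]
If all steps in $[i,j)$ are at most $1/(2C_0)$, iteration gives
\begin{equation}\label{eq:persist}
\rho_j\ge\min\Big\{\rho_i+W_{i,j},\ \ell+\min_{i\le l\le j}W_{l,j}\Big\}-C_1\ell^{1+q}T_{i,j} .
\end{equation}
Inequalities \eqref{eq:damp}--\eqref{eq:persist} also hold with $R,a^u,\chi',W'$ in place of $\rho,a^z,\chi,W$.

Fix $N\ge6$ with $(N-1)^q\ge48C_1$, and set
\[
\delta=\frac1{8C_1N^{1+q}},\qquad \eta=C_1\delta\le\frac18,\qquad \cD=\{x:\ \rho,R\in[1/2,N]\} .
\]
These depend only on $q$.

\begin{lemma}[A noisy window moves the state out]\label{lem:seed}
For each $\zeta\in(0,1/2]$ there is $p_0(\zeta)>0$ with the following property. If $0<s\le1/(2C_0)$, $\Sigma_{i,j}\ge\zeta s^2$ and $T_{i+1,j}\le\delta s^{-q}$, then $\Prob(m(x_j)\ge s\mid\cF_i)\ge p_0(\zeta)$.
\end{lemma}
\begin{proof}
By increasing $i$, we may assume that $\Sigma_{i+1,j}<\zeta s^2\le\Sigma_{i,j}$. The steps in $[i+1,j)$ are then at most $s$. The first step may be large, but \eqref{eq:radial} gives $\rho_{i+1}\ge\alpha_i\chi_i$. Applying \eqref{eq:persist} on $[i+1,j)$ with $\ell=3s$, we obtain
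\[
\rho_j\ge\min\Big\{W_{i,j},\ 3s+\min_{i<l\le j}W_{l,j}\Big\}-s .
\]
Thus $\rho_j\ge s$ if both $W_{i,j}\ge2s$ and $\min_{i<l\le j}W_{l,j}\ge-s$. The first event has probability at least $p_1=\Prob(\mathcal N(0,1)\ge2/\sqrt\zeta)$. The second has probability at least $1/2$, by Kolmogorov's inequality for the reversed sums. Both are increasing in the $\chi_l$. By Harris's inequality, increasing events of independent variables are positively correlated, so the intersection has probability at least $p_1/2$. The corresponding event for $R$ is independent of this one. We take $p_0=p_1^2/4$.
\end{proof}

\subsubsection{Noise excites the fast mode}
Recall that $r_k=c_*(\log k)^{-1/(q-1)}$ for $k\ge3$.

\begin{lemma}\label{lem:pump}
There are $c_1,\omega_1>0$, depending only on $q$, with the following property. For all $b>0$, $\omega\ge\omega_1$ and $\bar r$, there is $C$ such that the following holds for all small enough $c_*$. If $0<s\le r_k$, $j-i\le k$ and $\frac13\delta s^{-q}\le T_{i,j}\le2\delta s^{-q}$, then
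\[
\Prob\Big(x_l\in s\cD\text{ for all }i\le l\le j,\ \text{ and }\ \sum_{l=i}^{j-1}\alpha_l|y_l|^2<c_1s^{2-q}\ \Big|\ \cF_i\Big)\le\frac{C\,\Sigma_{i,j}}{s^2}.
\]
\end{lemma}
\begin{proof}
Write $\Sigma=\Sigma_{i,j}$ and $X_n=x_n/s$. Call an event \emph{negligible} if its conditional probability is at most $C\Sigma/s^2$. We may assume that $\Sigma\le s^2$, so all steps are at most $s$. Take $c_*\le1/2$ so small that on $s\cD$ we have $F=Q+|x|^{q-2}P_b$ and $|F|,|y|,|a^u-g|\le1$. The Cauchy--Schwarz inequality gives $\Sigma\ge T_{i,j}^2/k\ge\delta^2/(9k)$, so events of probability $1/k$ are negligible. All pathwise statements below are made on the event that $x_i,\dots,x_j\in s\cD$.

\emph{Step 1: test functions.} Fix $f\in C_c^\infty(\R^7)$. Outside a negligible event, for all $i\le l\le l'\le j$,
\begin{equation}\label{eq:test}
\Big|f(X_{l'})-f(X_l)-\frac1s\sum_{n=l}^{l'-1}\alpha_n\langle\nabla f(X_n),F(x_n)\rangle\Big|\le\frac18 .
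\end{equation}
Indeed, Taylor's formula leaves two error terms. One is an increment of the martingale $s^{-1}\sum\alpha_n\langle\nabla f(X_n),w_n\rangle$, whose second moment is at most $C\Sigma/s^2$. The other is at most $Cs^{-2}\sum_{n=i}^{j-1}\alpha_n^2(1+|w_n|^2)$, whose mean is at most $C\Sigma/s^2$. Doob's and Markov's inequalities give \eqref{eq:test}. We use it for three fixed functions. Each is specified near a compact set and then extended to an element of $C_c^\infty$.

\emph{Step 2: the unstable phases.} If $f$ depends only on the angle $\theta$ near $\cD$, then
\[
s^{-1}\langle\nabla f(X_n),F(x_n)\rangle=\omega|x_n|^qf'(\theta_n),\qquad\text{where } s/2\le|x_n|\le2Ns .
\]
First take a smooth periodic $f$ with $f'=-1$ wherever $\cos\theta\le3/4$. With an absolute constant $C$, inequality \eqref{eq:test} on $[i,j)$ gives
\[
\sum_n\alpha_n|x_n|^q\le\frac C\omega+C\sum_{n:\,\cos\theta_n>3/4}\alpha_n|x_n|^q .
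\]
The left side is at least $2^{-q}\delta/3$. Hence there are $\omega_1,c_2>0$, depending only on $q$, such that for $\omega\ge\omega_1$,
\begin{equation}\label{eq:frac}
\sum_{n:\,\cos\theta_n>3/4}\alpha_n\ge c_2s^{-q}.
\end{equation}
Scanning $[i,j)$ from the left, define disjoint intervals $[l,l')$ called \emph{sweeps}. A sweep starts at the next index $l$ with $\cos\theta_l>3/4$. It ends at the first later index $l'$ with $\cos\theta_{l'}<1/2$, or at $j$ if there is none. The sweeps contain all indices counted in \eqref{eq:frac}, and $\cos\theta\ge1/2$ on them. By \eqref{eq:test} with $f=\cos\theta$, every sweep except possibly the last has duration at least $1/(8\omega(2Ns)^q)$. So the number of sweeps is at most the constant $1+16\delta\omega(2N)^q$.

\emph{Step 3: the coordinate $y$ cannot absorb much expansion.} On $s\cD$ we have
\[
y_{n+1}=\kappa_ny_n+\alpha_nw_n^y,\qquad \kappa_n=1+\alpha_n(a^u(x_n)-g_n)\in[1/2,3/2].
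\]
For $v\in\R^3$, $\alpha>0$ and $w\sim\mathcal N(0,I_3)$, Newton's shell theorem gives
\[
\E\frac1{|v+\alpha w|}=\E\frac1{\max\{|v|,\alpha|w|\}}\le\min\Big\{\frac1{|v|},\frac1\alpha\Big\}.
\]
Fix $l\in[i,j)$ with $\alpha_l\ge1/k$. Consider $Z_n=\kappa_{l+1}\cdots\kappa_{n-1}/|y_n|$ for $l<n\le j$, stopped at the first $n>l$ with $x_n\notin s\cD$. It is a nonnegative supermartingale with $\E[Z_{l+1}\mid\cF_i]\le k$. So it exceeds $k^3$ with probability at most $k^{-2}$. Take a union bound over $l$ and use $|y_n|\le1$. Outside a negligible event, $\kappa_{l+1}\cdots\kappa_{n-1}\le k^3$ for all such $l$ and all $l<n\le j$.

Now take any $[l,l')\subset[i,j)$. The steps before its first step of size at least $1/k$ have total duration at most $1$, so they contribute a factor of at most $e$. It follows that $\kappa_l\cdots\kappa_{l'-1}\le2ek^3$. We take logarithms and use $\log\kappa\ge(\kappa-1)-(\kappa-1)^2$, $\Sigma\le1$, and $\sum\alpha_na^u(x_n)\ge-2\delta C_0N^q\ge-1$. This gives
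\begin{equation}\label{eq:g}
\sum_{n=l}^{l'-1}\alpha_ng_n\ge-3\log k-4\ge-7\log k .
\end{equation}

\emph{Step 4: excitation.} On $\cD'=\cD\cap\{\cos\theta\ge1/2\}$ we have $\lambda\ge1/400$. Near $\cD'$, take $f=\Lambda h/\lambda-hg$ with a constant $\Lambda$. Since $Q$ does not move $z$,
\[
\langle\nabla f,Q\rangle=\Lambda g+\frac{\Lambda g^2}{\lambda}+(h^2-g^2)(g+\lambda)-h|y|^2 .
\]
Substitute $\lambda h^2=\lambda(R^2-g^2-|y|^2)$ and use $R^2\ge1/4$. For some $C_2=C_2(N)$, we obtain on $\cD'$
\[
\langle\nabla f,Q\rangle\ge\Lambda g+\frac\lambda4+\frac{\Lambda g^2}\lambda-C_2|g|-C_2|y|^2 .
\]
Choose $\Lambda=2C_2^2$, so that $\Lambda g^2/\lambda-C_2|g|\ge-\lambda/8$. Then
\begin{equation}\label{eq:key}
C_2|y|^2\ge\frac1{3200}+\Lambda g-\langle\nabla f,Q\rangle\qquad\text{on }\cD'.
\end{equation}
By homogeneity, $s^{-1}F(x_n)=sQ(X_n)+O(s^q)$. Since $f$ is bounded and $T_{i,j}\le2\delta s^{-q}$, inequality \eqref{eq:test} shows that on each sweep
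\[
\Big|s\sum_n\alpha_n\langle\nabla f,Q\rangle(X_n)\Big|\le C .
\]
Evaluate \eqref{eq:key} at $X_n$, multiply by $s\alpha_n$, and sum over all sweeps. By \eqref{eq:frac}, \eqref{eq:g} and the bound on the number of sweeps,
\[
\frac{C_2}s\sum_{n=i}^{j-1}\alpha_n|y_n|^2\ge\frac{c_2s^{1-q}}{3200}-C\log k ,
\]
where $C$ does not depend on $c_*$. Finally, $\log k\le c_*^{q-1}s^{1-q}$. For small $c_*$, the claim follows with $c_1=c_2/(6400C_2)$.
\end{proof}

\subsubsection{The outward drift}
We now fix the parameters. Let $c_3=\min_{\cD}|x|^{q-2}m(x)>0$, and set
\[
b=\frac{4\eta}{c_1c_3},\qquad \omega=\max\{\omega_0(b),\omega_1\}.
\]
There is no circularity, because $c_1$ does not depend on $b$ or $\omega$. Choose $\bar r$ by Lemma \ref{lem:ode}. This proves Theorem \ref{thm:lower}(a). Then choose $c_*\le\min\{\delta/3,\bar r/(4N)\}$ by Lemma \ref{lem:pump}. In particular $c_*\le1/(2C_0)$. All constants now depend only on $q$.

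\begin{lemma}\label{lem:block}
Let $0<s\le r_k$, $j-i\le k$ and $T_{i,j}\le2\delta s^{-q}$. On the event $m(x_i)\ge s$, the following hold with conditional probability at least $1-C\Sigma_{i,j}/s^2$.
\begin{enumerate}
\item[(a)] $m(x_l)\ge s/2$ for all $i\le l\le j$.
\item[(b)] If $T_{i,j}\ge\delta s^{-q}$, then $m(x_j)\ge(1+\eta)s$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\Sigma_{i,j}\le s^2$, so all steps are at most $s$. By Kolmogorov's inequality, outside a negligible event, $|W_{l,l'}|,|W'_{l,l'}|\le\eta s$ for all $i\le l\le l'\le j$. Then \eqref{eq:persist} with $\ell=Ns$ gives
\begin{equation}\label{eq:nofall}
\rho_{l'}\ge\min\{\rho_l,Ns\}-s/2,\qquad R_{l'}\ge\min\{R_l,Ns\}-s/2 .
\end{equation}
This proves (a).

For (b), we show that $\rho_j\ge(1+\eta)s$. The proof for $R_j$ is the same, with the two radii interchanged. If $\rho_l\ge2s$ for some $l$, then \eqref{eq:nofall} suffices. So assume that $s/2\le\rho_l\le2s$ throughout. By \eqref{eq:radial},
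\[
\rho_j\ge(1-\eta)s+\sum_{l=i}^{j-1}\alpha_la^z(x_l)\rho_l\ge(1-3\eta)s+\sum_{l=i}^{j-1}\alpha_l\Delta_l ,
\]
where $\Delta_l=a^z(x_l)\rho_l+C_1s^{1+q}$ is nonnegative by \eqref{eq:damp}. It remains to show that $\sum\alpha_l\Delta_l\ge4\eta s$. Since the steps are at most $\delta/3$, there is a deterministic $i'$ such that $T_{i,i'}$ and $T_{i',j}$ are both at least $\delta s^{-q}/3$.

Suppose first that $R_l\ge Ns$ for some $l\in[i,i']$. By \eqref{eq:nofall}, $R\ge(N-1)s\ge5s$ on $[i',j)$. There $R^2-2\rho^2\ge|x|^2/2$, so $a^z\ge\frac12((N-1)s)^q$. Hence $\sum\alpha_l\Delta_l\ge\delta(N-1)^qs/12\ge4\eta s$.

Otherwise $x_l\in s\cD$ for all $l\in[i,i']$. There \eqref{eq:damp} gives $\Delta_l\ge bc_3s^{q-1}|y_l|^2$. Apply Lemma \ref{lem:pump} on $[i,i')$. Outside a negligible event, $\sum\alpha_l\Delta_l\ge bc_3c_1s=4\eta s$.
\end{proof}

\begin{lemma}\label{lem:hold}
Let $\Lambda_0=2\delta/(1-(1+\eta)^{-q})$, $0<s\le r_k$ and $j-i\le k$. On the event $m(x_i)\ge s$, the following hold with conditional probability at least $1-C\Sigma_{i,j}/s^2$.
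\begin{enumerate}
\item[(a)] $m(x_l)\ge s/2$ for all $i\le l\le j$.
\item[(b)] If $T_{i,j}\ge\Lambda_0s^{-q}$, then $m(x_j)\ge r_k/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Again we may assume that all steps are at most $s\le\delta$. Put $s_l=\min\{r_k,(1+\eta)^ls\}$. Cut $[i,j)$ from the left into blocks numbered $0,\dots,n-1$, where block $l$ has duration in $[\delta s_l^{-q},2\delta s_l^{-q}]$, and a remainder of duration less than $\delta s_n^{-q}$. Apply Lemma \ref{lem:block} to the blocks in turn, at the scales $s_l$, and then to the remainder at scale $s_n$. The failure probabilities sum to at most $C\Sigma_{i,j}/s^2$. We obtain (a), and also $m(x_j)\ge s_n/2$. If $s_n<r_k$, then $T_{i,j}<\sum_{l\le n}2\delta s_l^{-q}<\Lambda_0s^{-q}$. This proves (b).
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}(b)}
Let $H=\lceil2^q\Lambda_0/\delta\rceil$ and $s_n=2^{-n/H}r_k$. Set $j_0=k$. While $j_n>0$, let $j_{n+1}$ be the largest $i<j_n$ with $T_{i,j_n}\ge\delta s_n^{-q}$, or $0$ if there is none. Window $n$ is the interval $[j_{n+1},j_n)$. Call it \emph{noisy} if its variance is at least $\zeta s_n^2$, where $\zeta\in(0,1/2]$ will be chosen below. The windows that are not noisy have total variance at most $\zeta\sum_ns_n^2\le C\zeta r_k^2$.

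If no window is noisy, apply Lemma \ref{lem:hold}(a) on $[0,k)$ with $s=r_k$. It gives $m(x_k)\ge r_k/2$ with probability at least $1-C\zeta$.

Otherwise, let $n$ be the smallest index of a noisy window. By construction $T_{j_{n+1}+1,j_n}<\delta s_n^{-q}$. Lemma \ref{lem:seed} therefore gives $m(x_{j_n})\ge s_n$ with probability at least $p_0(\zeta)$. We condition on this event and distinguish two cases.
\begin{itemize}
\item If $n\le H$, then $s_n\ge r_k/2$. Lemma \ref{lem:hold}(a) on $[j_n,k)$ gives $m(x_k)\ge r_k/4$ with probability at least $1-C\zeta$.
\item If $n>H$, consider the windows $n-H,\dots,n-1$. Since $j_n>0$, each has duration at least $\delta(2s_n)^{-q}$. Each has variance at most $4\zeta s_n^2$. So $T_{j_n,j_{n-H}}\ge\Lambda_0s_n^{-q}$, and Lemma \ref{lem:hold}(b) gives $m(x_{j_{n-H}})\ge r_k/2$ with probability at least $1-C\zeta$. Lemma \ref{lem:hold}(a) on $[j_{n-H},k)$ then gives $m(x_k)\ge r_k/4$, with a further failure probability of at most $C\zeta$.
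\end{itemize}
The constants $C$ do not depend on $\zeta$. Choose $\zeta$ so that the total failure probability is at most $1/2$ in each case, and take $p_*=p_0(\zeta)/2$. The last assertion of the theorem follows from $|x|\ge m(x)$ and Theorem \ref{thm:upper}. \qed

\subsection{Proof of the almost sure result (Corollary \ref{cor:as})}
Let $E$ be the event that $m(x_l)\ge r_l/8$ for all large $l$. Since $\xi<1$, we have $T_{k,2k}\ge\Lambda_0(r_k/4)^{-q}$ for large $k$. Suppose that $m(x_k)\ge r_k/4$. By Lemma \ref{lem:hold}, except with probability $Ck^{1-2\xi}/r_k^2$, we have $m(x_l)\ge r_l/8$ on $[k,2k]$ and $m(x_{2k})\ge r_{2k}/4$. Here $C$ may depend on $\alpha$ and $\xi$. Apply this at $k,2k,4k,\dots$. Since $\xi>1/2$, the sum of the failure probabilities tends to zero as $k\to\infty$. So for large $k$, we have $\Prob(E\mid\cF_k)\ge1/2$ on $\{m(x_k)\ge r_k/4\}$.

Fix $n\ge1$. Almost surely $m(x_n)>0$, so $m(x_n)\ge r_{k-n}$ for all large $k$. On the event $\{m(x_n)\ge r_{k-n}\}$, Theorem \ref{thm:lower}(b) for the recursion started at time $n$ gives $\Prob(m(x_k)\ge r_k/4\mid\cF_n)\ge p_*$. Hence $\Prob(E\mid\cF_n)\ge p_*/2$ almost surely, for every $n\ge1$. By L\'evy's zero--one law, $\Prob(E\mid\cF_n)\to\mathbf 1_E$ almost surely. So $\Prob(E)=1$. \qed

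\subsection{Proof of the remaining statements}
\subsubsection{Proof of Corollary \ref{cor:avg}}
Append to \eqref{eq:F} a scalar coordinate with $\dot v=-v+|x|^2/(1+|x|^2)$. Assumption \ref{as:smooth} still holds. The function $B(r,t)=r(1+t\min\{1,r\}^q)^{-1/q}$ is nondecreasing in $r$, and $B(r,s)\le(1+t-s)^{1/q}B(r,t)$ for $s\le t$. If $r$ is the norm of the extended initial state, then
\[
|v(t)|\le e^{-t}B(r,0)+K\int_0^te^{-(t-s)}B(r,s)\,ds\le CB(r,t).
\]
So Assumption \ref{as:rate} holds as well.

Start from a state with $m(x_0)>0$. By Theorem \ref{thm:lower}(b), for large $j$,
\[
\E v_{j+1}\ge(1-\alpha_j)\E v_j+\alpha_j\,p_*r_j^2/32 .
\]
The sequence $\E v_j$ is bounded, and $\prod_{k/2\le j<k}(1-\alpha_j)$ decays faster than any power of $k$. Hence $\E v_k\ge p_*r_k^2/64$ for large $k$. Since $r_k$ is decreasing and $kr_k^2\to\infty$, the average of $\E v_1,\dots,\E v_k$ is $\Omega(r_k^2)$. \qed

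\subsubsection{Proof of Proposition \ref{prop:lyap}}
Let $\gamma_0=K^{-q}/2$. For $0<|x|<1$, put $\Psi(x)=\inf_{t\ge0}(|\varphi_t(x)|^{-q}-\gamma_0t)$. By Assumption \ref{as:rate}, the expression in the infimum is at least $K^{-q}|x|^{-q}+\gamma_0t$. So $K^{-q}|x|^{-q}\le\Psi(x)\le|x|^{-q}$, and the infimum is attained at some $t\le|x|^{-q}/\gamma_0$. In particular $\Psi$ is locally Lipschitz. Shifting time gives $\Psi(\varphi_t(x))\ge\Psi(x)+\gamma_0t$ for small $t$.

The function $V=\Psi^{-2/q}$ therefore has the stated growth. It satisfies $\langle\nabla V,F\rangle\le-(2\gamma_0/q)V^{1+q/2}$ wherever it is differentiable. By continuity of $F$ and $V$, the inequality passes to limits of gradients and to their convex hull. \qed

\subsubsection{Proof of Proposition \ref{prop:grid}}
Fix $x\ne0$, and put $r=\min\{1,|x|\}$ and $T=(8K/r)^q$. By Assumption \ref{as:rate}, a solution that starts within $r/2$ of $x$ has norm at most $3|x|/8$ at time $T$. So no solution stays within $r/2$ of $x$ throughout $[0,T]$.

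Let $B=DF(x)$. The operator $d/dt-B$ has a linear right inverse $\mathcal S$ on $C([0,T];\R^d)$ with $\|\mathcal S\|\le C(d,L)T^d$ in the supremum norm. To see this, triangularize $B$ by a unitary matrix and solve the scalar equations from the last to the first. Integrate from $0$ if the eigenvalue has nonpositive real part, and from $T$ otherwise. Each scalar solution operator has norm at most $T$. At the end, take the real part.

Let $\ell=c''T^{-d}$, with $c''>0$ so small that $L\ell\|\mathcal S\|\le1/2$ and $\ell\le r/2$. Suppose that $\|\mathcal S\|\,|F(x)|\le\ell/2$. Then $e\mapsto\mathcal S(F(x+e)-Be)$ is a contraction of the ball of radius $\ell$. Its fixed point gives a solution $x+e(t)$ of \eqref{eq:ode} that stays within $r/2$ of $x$, which is impossible. Hence $|F(x)|>\ell/(2\|\mathcal S\|)\ge c'r^{2dq}$.

For the second assertion, let $\varepsilon\le1$ and $\Delta=c'\varepsilon^{dq}$. Take a $\Delta/(4L)$-net of the known ball, with $n=O(\Delta^{-d})$ points. Average $Cn/(\varepsilon\Delta^2)$ evaluations at each point. By Chebyshev's inequality and a union bound, all averages are within $\Delta/4$ of $F$ with probability at least $1-\varepsilon$. On this event, the point whose average has the smallest norm satisfies $|F|\le3\Delta/4$, so it lies within $\sqrt\varepsilon$ of the equilibrium. The ball is bounded, so the mean square error is $O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. \qed

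\end{document}
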